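# Lipschitz-type Bifunctions and Monotone Operators of Bounded Curl

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel et al. (arXiv:2506.22080, 2025) compute projected solutions of quasi-equilibrium problems by relating the Lipschitz-type constant of a bifunction to a constant of its diagonal subdifferential. We ask what the Lipschitz-type constant actually measures. A monotone operator on an open convex subset of $\mathbb R^n$ turns out to be the diagonal subdifferential of a Lipschitz-type bifunction if and only if it is maximal and its curl is bounded. If $\kappa$ is the supremum norm of the curl, the best Lipschitz-type constant lies between $\kappa$ and $C\sqrt n\,\kappa$. The bifunction can be taken monotone once $C\sqrt n\,\kappa I$ is added to the operator. In both statements the order $\sqrt n$ is optimal. We deduce a stable form of Rockafellar's theorem, sharp in order, and give an application to generalized Nash games.

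## 1 Introduction

In the equilibrium problem of Blum and Oettli [4], one is given a bifunction $f$ and a closed convex set $X$, and looks for $\bar y\in X$ with $f(\bar y,y)\ge0$ for all $y\in X$. For a constraint map $\mathcal K:\mathcal C\rightrightarrows\mathbb R^n$, a point $\bar x$ is a *projected solution* of the quasi-equilibrium problem QEP$(f,\mathcal K)$ if it is the projection onto $\mathcal C$ of such a $\bar y$ for $X=\mathcal K(\bar x)$; see [1, 2].

When $f(x,\cdot)$ is convex near the feasible set and $f(x,x)=0$, the solutions depend only on the diagonal subdifferential $F(x)=\partial_2f(x,x)$. The algorithms, however, depend on $f$ through the *Lipschitz-type condition*
$$f(x,z)\le f(x,y)+f(y,z)+L|x-y|\,|y-z|.\tag{1}$$
Quoc and Muu [20] used this form of a condition of Mastroeni [16] to obtain linear convergence. Aussel, Jauny, Sultana and Valecha [1] carry their method over to projected solutions. To do so, they identify $L$ with a Lipschitz constant of $F$ [1, Lemma 1(i)]. This identification fails (Example 1), which raises a question:

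*Which monotone operators come from a Lipschitz-type bifunction, and how small can $L$ be made for a given operator?*

Several partial answers are available. Rockafellar [21] characterized convex subdifferentials, which form the case $L=0$. Krauss [14] represented maximal monotone operators by saddle functions, and Iusem [13] gave conditions for a diagonal subdifferential to be maximal. Neither result involves (1). The standard sufficient condition is $F=\partial g+H$ with $g$ convex and $H$ Lipschitz; see [18]. Recently, Latafat, Tatarenko and Bemporad [15] treated games with non-Lipschitz $F$ through a two-variable representation with a bounded coupling constant. There the representation is part of the data. We know of no earlier characterization in terms of $F$ alone.

We show that the deciding quantity is the curl of $F$, that is, the antisymmetric part of its derivative. Necessity is elementary. For sufficiency, the natural candidate is the integral of $F$ along $[x,y]$, whose defect on triangles was bounded through the curl by Gemp and Mahadevan [12]. It satisfies (1), but it need not be convex in $y$. Nor can one simply remove the curl with a Lipschitz field, since Preiss [19] and McMullen [17] found bounded functions on the plane that are not the curl of any Lipschitz field.

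We remove the curl with a *monotone* field instead. The main idea is to apply de Bruijn's heat flow [5] to the characteristic polynomial of the Jacobian. This gives an equation that is both elliptic and a null Lagrangian. The factor $\sqrt n$ enters as the largest zero of a Hermite polynomial.

Section 2 collects the basic notions and proves necessity. Section 3 proves the characterization, and Section 4 shows that $\sqrt n$ cannot be improved. Section 5 treats generalized Nash equilibrium problems.

## 2 Basic Concepts

Throughout, $\mathcal D\subseteq\mathbb R^n$ is nonempty, open and convex, and $\mathbb B$ is the closed unit ball. For a matrix $M$, we write $\|M\|$ for the operator norm, $M^s=(M+M^\top)/2$ and $M^a=(M-M^\top)/2$. The constants $C,C_0,C_1$ are absolute.

**Assumption A1.** The bifunction $f:\mathcal D\times\mathcal D\to\mathbb R$ vanishes on the diagonal, is upper semicontinuous in its first argument, and is convex in its second.

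**Definition 1.** A bifunction satisfying A1 *represents* $F$ if $F(x)=\partial_2f(x,x)$ for all $x\in\mathcal D$. We denote by $L(F)$ the infimum of the constants $L\geq 0$ in (1) over all representations of $F$, with $\inf\emptyset=\infty$.

**Example 1.** Fix $\alpha\in(0,1)$. On $\mathbb R^2$, let $g(y)=\frac12(y_1-2y_2/\alpha)^2$ and $f(x,y)=\langle x,y-x\rangle+g(y)-g(x)$. Then $f$ is strongly monotone with $\mu=1$ and satisfies (1) with $L=1$, whereas $F=I+\nabla g$ has Lipschitz constant $2+4/\alpha^2$.

Now take $\mathcal C=[-1,1]\times\{0\}$ and the $\alpha$-Lipschitz moving set $\mathcal K(x)=\mathbb R\times\{\alpha x_1\}$. The equilibrium on $\mathcal K(x)$ is $(x_1,\alpha x_1)$, so every point of $\mathcal C$ is a projected solution. Thus the uniqueness asserted for $\alpha<\mu/L$ in [1, Theorem 2] also needs a stronger hypothesis than (1).

Let $F$ be monotone on $\mathcal D$ with nonempty values. We use the following standard facts [22, Chapter 12]. The operator $F$ is locally bounded and single-valued almost everywhere. It has a unique maximal monotone extension $\bar F$ within $\mathcal D\times\mathbb R^n$, which is upper semicontinuous with compact convex values. We call $F$ *maximal* if $F=\bar F$.

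On a segment, the tangential component of $\bar F$ is monotone, hence single-valued off a countable set. Therefore
$$c_F(y,z)=\int_0^1\langle F(y+t(z-y)),z-y\rangle\,dt$$
is well defined. Monotonicity and upper semicontinuity give
$$\lim_{t\downarrow0}c_F(y,y+tv)/t=\max\langle\bar F(y),v\rangle.\tag{2}$$
For mollifications $F_\varepsilon$ of $F$, upper semicontinuity and dominated convergence give $c_{F_\varepsilon}\to c_F$ pointwise. We use the notation $c_V$ also for continuous fields $V$ that are not monotone.

**Definition 2.** Put $\kappa(F)=\operatorname{ess\,sup}_{\mathcal D}\|(DF)^a\|$, where $DF$ is the distributional Jacobian. If $(DF)^a$ is not a bounded function, put $\kappa(F)=\infty$. We say that $F$ has *bounded curl* if $\kappa(F)<\infty$.

For a smooth field $V$, Stokes' theorem on a triangle gives
$$|c_V(x,z)-c_V(x,y)-c_V(y,z)|\le\kappa(V)|x-y|\,|y-z|.\tag{3}$$

**Lemma 1.** *Let $f$ satisfy (1) and represent a monotone operator $F$. Then*
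$$|f(x,z)-f(x,y)-c_F(y,z)|\le L\int_{[y,z]}|w-x|\,ds(w).\tag{4}$$
*Moreover, $F$ is maximal, $\kappa(F)\le L$, and the Hausdorff distance between $\partial_2f(x,y)$ and $F(y)$ is at most $L|x-y|$.*

*Proof.* Apply (1) to $(x,w,w+tv)$ and let $t\downarrow0$. The derivative of $f(x,\cdot)$ at $w$ in the direction $v$ is then at most $\max\langle F(w),v\rangle+L|x-w||v|$. Integrating along $[y,z]$ in both directions gives (4).

Take $z=y+tv$ in (4) and use (2). The support functions of $\partial_2f(x,y)$ and $\bar F(y)$ differ by at most $L|x-y||v|$. For $x=y$ this gives $F=\bar F$, and the distance estimate follows.

Summing (4) over the sides of a closed polygon $\Gamma$ yields $|\oint_\Gamma F|\le L\oint_\Gamma|w-x|\,ds$. Averaging over simultaneous translations of $\Gamma$ and $x$ gives the same bound for $F_\varepsilon$, and it then extends to circles. Take the circle of radius $r$ about $x$ in the plane of an orthonormal pair $e,e'$. The bound becomes
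$$2\pi r^2|\langle(DF_\varepsilon(x))^ae,e'\rangle|\le2\pi r^2L+o(r^2).$$
Hence $\|(DF_\varepsilon)^a\|\le L$, and so $\kappa(F)\le L$. ∎

The converse uses four classical results.

**(T1)** (de Bruijn [5].) If the zeros of a real polynomial $p$ lie in $|\operatorname{Im}z|\le\Delta$, then those of $p(z+i\delta)+p(z-i\delta)$ satisfy $|\operatorname{Im}z|^2\le\max(\Delta^2-\delta^2,0)$. Apply this $k$ times with $\delta^2=\tau/k$ and let $k\to\infty$. It follows that $e^{-\frac\tau2\partial_z^2}p$ has only real zeros when $\tau\ge\Delta^2$.

**(T2)** (Gårding [11], after homogenization.) Let $P(z,t)$ be a real polynomial of total degree $n$ on $\mathbb R\times\mathbb R^d$ with a nonzero coefficient of $z^n$. If $P(\cdot,t)$ has only real zeros for every $t$, its least zero is a concave function of $t$.

**(T3)** (Minors are null Lagrangians [10].) If two locally Lipschitz maps $\mathbb R^n\to\mathbb R^n$ agree outside a compact set $Z$, then corresponding minors of their Jacobians have equal integrals over $Z$.

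**(T4)** ([9, Theorem A.2, Lemmas A.3 and 4.2].) A locally semiconvex function $u$ has a second-order expansion almost everywhere. Let $H(y,S)$ be continuous and nondecreasing in the symmetric matrix $S$. By Jensen's lemma, $H(y,D^2u)\ge0$ holds almost everywhere if and only if it holds in the viscosity sense. Consequently, it passes to the supremum of any family of such functions, provided that supremum is locally semiconvex.

## 3 Representation of Operators of Bounded Curl

### 3.1 A Regularized Least Eigenvalue

The eigenvalues of a real matrix $M$ satisfy $|\operatorname{Im}z|\le\|M^a\|$. By (T1), for $\tau\ge\|M^a\|^2$ the polynomial
$$q_{M,\tau}(z)=e^{-\frac\tau2\partial_z^2}\det(M-zI)$$
has only real zeros. Let $\Lambda_\tau(M)$ be the least one. It is continuous in $(M,\tau)$, and $\Lambda_{s^2\tau}(sM)=s\Lambda_\tau(M)$ for $s>0$. In particular,
$$|\Lambda_\tau(M)|\le C_n(\|M\|+\sqrt\tau),\tag{5}$$
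where $C_n$ denotes constants depending only on $n$.

On $\mathcal M=\{M:\|M^a\|\le\frac12\}$, put $\Lambda=\Lambda_1$ and $Q(M)=q_{M,1}(0)$. Then $Q$ is a constant plus a linear combination of minors. Since $q_{M,1}$ is positive to the left of its zeros,
$$\Lambda(M)=0\ \Rightarrow\ Q(M)=0,\qquad\Lambda(M)>0\ \Rightarrow\ Q(M)>0.\tag{6}$$

**Lemma 2.** *Let $M\in\mathcal M$.*

*(i) The function $S\mapsto\Lambda(M+S)$ is concave on symmetric matrices, and $\Lambda(M+S)\ge\Lambda(M)+\lambda_{\min}(S)$.*

*(ii) $\lambda_{\min}(M^s)-2\sqrt n<\Lambda(M)\le\lambda_{\min}(M^s)$.*

*(iii) $\Lambda$ is Lipschitz on $\mathcal M$. If $M\pm E\in\mathcal M$, then*
$$\Lambda(M)\ge\tfrac12\big[\Lambda(M+E)+\Lambda(M-E)\big]-C_n\|E^a\|^2.$$

*Proof.* (i) Concavity follows from (T2). As $t\to\infty$, we have $\Lambda(M+tS)/t=\Lambda_{1/t^2}(S+M/t)\to\lambda_{\min}(S)$. Together with concavity, this gives the inequality.

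(ii) The principal minors of $M^a$ are nonnegative, and those of odd order vanish. Hence
$$q_{M^a,1}(z)=\sum_k b_k\,\mathrm{He}_{n-2k}(-z),\qquad b_0=1,\quad b_k\ge0,$$
where $\mathrm{He}_j(z)=e^{-\frac12\partial_z^2}z^j$ is the Hermite polynomial. The zeros of $\mathrm{He}_j$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{j-1}$. They are therefore less than $2\sqrt n$. Thus $\Lambda(M^a)>-2\sqrt n$, and (i) gives the lower bound.

For the upper bound, take a unit vector $v$, a number $z<\Lambda(M)$, and $M_t=M+t(I-vv^\top)$ with $t\geq 0$. By (i), $q_{M_t,1}(z)>0$. As $t\to\infty$, we have $t^{1-n}q_{M_t,1}(z)\to\langle Mv,v\rangle-z$. Hence $z\le\langle Mv,v\rangle$.

(iii) Let $a=\|E^a\|\le\frac12$. Since $\|(M+tE)^a\|^2\le\frac12+2a^2t^2$, the function
$$h(t,r)=\Lambda_{\frac12+2a^2t^2+r^2}(M+tE)$$
is defined on all of $\mathbb R^2$. The corresponding polynomial has total degree $n$ in $(z,t,r)$, because each power of $\tau$ comes with two derivatives in $z$. By (T2), $h$ is concave. The growth bound (5) then makes $h$ Lipschitz, with constant $C_n\|E\|$ in $t$ and $C_n$ in $r$.

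Put $r_0=\sqrt{1/2}$ and $r_1=\sqrt{1/2-2a^2}$, so that $r_0-r_1\le3a^2$. Then $\Lambda(M)=h(0,r_0)$ and $\Lambda_1(M\pm E)=h(\pm1,r_1)$. Concavity in $t$ gives the midpoint inequality. We also obtain $|\Lambda_1(M+E)-\Lambda(M)|\le C_n\|E\|$, which proves the Lipschitz property on the convex set $\mathcal M$. ∎

### 3.2 Monotone Fields with Prescribed Curl

We now solve an obstacle problem for $\Lambda$. The use of hyperbolic polynomials to define elliptic equations goes back to [6]. The regularity step follows the translation argument of [3], and the last step is modelled on the comparison principle for Monge–Ampère measures.

**Proposition 1.** *Let $B$ be a smooth field supported in $\mathbb B$ with $\kappa(B)\le\frac12$, and let $K=2\sqrt n$. There is $u\in C^{1,1}_{\rm loc}(\mathbb R^n)$ such that $B+\nabla u$ is monotone, $u(y)\le K|y|^2$ for all $y$, and $\max_{\mathbb B}u\ge0$.*

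*Proof.* **Step 1: the envelope.** Let $\mathcal U$ be the set of locally semiconvex functions $v\le K|y|^2$ with $\Lambda(DB+D^2v)\ge0$ almost everywhere. Put $\beta=\sup\|DB\|$. By Lemma 2(ii), $v+\frac\beta2|y|^2$ is convex for every $v\in\mathcal U$.

Consider
$$\underline u(y)=\tfrac34K|y|^2+b\sqrt{1+|y|^2}-b'.$$
For large $b$ we have $(DB+D^2\underline u)^s\ge\frac32KI$, so $\Lambda(DB+D^2\underline u)\ge1$. For large $b'$ we then have $\underline u\in\mathcal U$. By (T4), the function $u=\sup\mathcal U$ belongs to $\mathcal U$.

We claim that
$$\Lambda(DB+D^2u)=0\quad\text{almost everywhere on }\{u<K|y|^2\}.\tag{7}$$
Otherwise, $u$ has a second-order Taylor polynomial $T$ at a point $y_0$ of this set where $\Lambda>0$. For small $\varepsilon>0$, put $\phi=T-\varepsilon|y-y_0|^2$. On a small closed ball about $y_0$ we have $\Lambda(DB+D^2\phi)>0$ and $\phi<K|y|^2$, and on its boundary $\phi<u$. For small $\delta>0$, replacing $u$ by $\max(u,\phi+\delta)$ in that ball gives a larger element of $\mathcal U$. This is impossible.

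**Step 2: regularity.** For small $h\in\mathbb R^n$, let
$$u_h(y)=\tfrac12[u(y+h)+u(y-h)]-K|h|^2,$$
so that $u_h\le K|y|^2$. Apply Lemma 2(iii) with $M\pm E=(DB+D^2u)(y\pm h)$. Here $\|E^a\|=O(|h|)$ and $M=DB(y)+D^2u_h(y)+O(|h|^2)$, uniformly in $y$. Hence $\Lambda(DB+D^2u_h)\ge-\varepsilon$ almost everywhere, where $\varepsilon=C_{n,B}|h|^2$.

By concavity, $(1-\varepsilon)u_h+\varepsilon\underline u\in\mathcal U$. Therefore $u_h-u\le\varepsilon(u_h-\underline u)$, and $u$ is locally semiconcave. Being also semiconvex, $u$ is locally $C^{1,1}$. By Lemma 2(ii), $B+\nabla u$ is monotone.

**Step 3: comparison.** Suppose that $u<0$ on $\mathbb B$. Choose $\delta>0$ such that $v=\frac K2|y|^2-2\delta$ satisfies $v-u>\delta$ on $\mathbb B$. The set $Z=\{v-u\ge-\delta\}$ contains $\mathbb B$ and lies in $\{u<K|y|^2\}$. It is compact because $u\ge\underline u$.

Take a smooth convex $\rho$ with $\rho(s)=0$ for $s\le-\delta$ and $\rho(s)=s$ for $s\ge\delta$. Set $w=u+\rho(v-u)$. The locally Lipschitz maps $\nabla w$ and $B+\nabla u$ agree outside $Z$. By (T3), (6) and (7),
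$$\int_ZQ(D^2w)=\int_ZQ(DB+D^2u)=0.$$

On $\mathbb B$ we have $D^2w=KI$, and $\Lambda(KI)>0$ by Lemma 2(ii). Outside $\mathbb B$ we have, almost everywhere, $\Lambda(D^2u)\ge0$ and
$$D^2w\ge(1-\rho')D^2u+\rho'KI,\qquad0\le\rho'\le1.$$
So $\Lambda(D^2w)\ge0$ there, by Lemma 2(i). By (6), $\int_ZQ(D^2w)>0$, a contradiction. ∎

We need this estimate at all scales around a prescribed point. Call a function $g$ *$V$-convex* if, for all $y,z$, the function $g-c_V(y,\cdot)$ is convex on $[y,z]$. For $C^1$ data, this means that $\nabla g-V$ is monotone.

Since $c_V$ is additive along lines, $V$-convexity is a local property. It is preserved by finite-valued suprema, convex combinations and addition of constants. If $V$ is monotone, every $V$-convex function is convex.

**Proposition 2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $V$ be a smooth field on $\mathbb R^n$ with $\kappa(V)\le\kappa$, and put $N=C_1\sqrt n\,\kappa$. For each $x$ there is a $V$-convex function $g_x$ on $\mathbb R^n$ with*
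$$0\le g_x(y)-c_V(x,y)\le N|y-x|^2.$$

*Proof.* If $\kappa=0$, take $g_x=c_V(x,\cdot)$. Otherwise we may assume $x=0$ and $\kappa=\frac16$. Put $B_0=\nabla c_V(0,\cdot)-V$. Then $\kappa(B_0)\le\frac16$, and (3) gives $|B_0(y)|\le|y|/6$.

Choose a smooth cutoff $0\le\chi\le1$ supported in $\mathbb B$, equal to $1$ on $\frac12\mathbb B$, with $|\nabla\chi|\le4$. Then $B=\chi B_0$ satisfies $|B|\le\frac16$ and $\kappa(B)\le\frac16+\frac12\cdot\frac46=\frac12$. Let $u$ be given by Proposition 1, and pick $y_0\in\mathbb B$ with $u(y_0)\ge0$.

For $z\in\frac12\mathbb B$, put $z'=2y_0-z$, so that $|z'|\le\frac52$. Monotonicity of $B+\nabla u$ along $[z,z']$ gives
$$0\le2u(y_0)\le u(z)+u(z')+c_B(y_0,z)+c_B(y_0,z')\le u(z)+\tfrac{25}4K+\tfrac12.$$
Thus the oscillation of $u$ on $\frac12\mathbb B$ is at most $8K$, and $c_V(0,\cdot)+u$ is $V$-convex there.

The dilations $V(s\,\cdot)/s$ have the same curl bound. So for each $r>0$ there is a function $u_r$ on $\{|y|<2r\}$ such that $c_V(0,\cdot)+u_r$ is $V$-convex and $-br^2\le u_r\le0$, where $b=C\sqrt n\,\kappa$. Set $N=16b$ and
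$$U(y)=\sup_{r>|y|/2}\big\{u_r(y)+N(2r|y|-r^2)\big\}.$$

Each term is at most $N|y|^2-N(r-|y|)^2$. For $y\ne0$, the term with $r=|y|$ is at least $(N-b)|y|^2$. Also $U(0)=0$. Hence $0\le U\le N|y|^2$, and for $y\neq0$ only the terms with $|r-|y||\le|y|/4$ matter.

Near any $\bar y\ne0$, the supremum may therefore be taken over the fixed interval $[\frac23|\bar y|,2|\bar y|]$. Since $2r|y|$ is convex, $g_0=c_V(0,\cdot)+U$ is locally $V$-convex away from $0$. On a line through $0$, the function $U$ is convex on both open half-lines, and it is continuous and minimal at $0$. So it is convex on the whole line. ∎

### 3.3 The Characterization

**Theorem 1.** *Let $F$ be monotone on $\mathcal D$ with nonempty values. Then $F$ is represented by a Lipschitz-type bifunction if and only if $F$ is maximal and has bounded curl. In that case*
$$\kappa(F)\le L(F)\le11C_1\sqrt n\,\kappa(F).$$
*More precisely, with $N=C_1\sqrt n\,\kappa(F)$, there is a locally Lipschitz representation $f$ that satisfies (1) with $L=11N$ and*
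$$0\le f(x,y)-c_F(x,y)\le2N|x-y|^2.\tag{8}$$

*Proof.* Necessity and the lower bound are in Lemma 1. We prove sufficiency.

**Step 1: smooth fields.** Let $V$ be smooth on $\mathbb R^n$, not necessarily monotone, with $\kappa(V)\le\kappa(F)$. Write $c=c_V$ and define
$$f(x,y)=\sup\big\{g(y):\ g\text{ is }V\text{-convex},\ g\le c(x,\cdot)+2N|\cdot-x|^2\big\}.$$
Then $f(x,\cdot)$ is $V$-convex. By Proposition 2, (8) holds with $c$ in place of $c_F$. To verify (1), put $d=|x-y|$ and $r=|y-z|$. We may assume that both are positive.

Suppose first that $r\le d$, and let $w=y+\frac dr(z-y)$. By $V$-convexity, (3) and (8),
$$f(x,z)-f(x,y)-c(y,z)\le\frac rd\big[f(x,w)-f(x,y)-c(y,w)\big]\le9Ndr.$$
Since $c(y,z)\le f(y,z)$, inequality (1) follows.

Suppose now that $d<r$, and put $\varepsilon=3d/r$. For any $w$, with $s=|w-y|$, (3) and (8) give
$$f(x,w)-c(x,y)-c(y,w)\le Nds+2N(s+d)^2\le(2+\varepsilon)Ns^2+5Ndr.$$
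Here we used $5ds\le\varepsilon s^2+3dr$. Put $g=f(x,\cdot)-c(x,y)-5Ndr$, and take $g_y$ from Proposition 2. The $V$-convex function $(g+\varepsilon g_y)/(1+\varepsilon)$ is at most $c(y,\cdot)+2N|\cdot-y|^2$. By definition, it is therefore at most $f(y,\cdot)$. Evaluating at $z$,
$$g(z)\le f(y,z)+\varepsilon\big(f(y,z)-g_y(z)\big)\le f(y,z)+6Ndr.$$
Since $c(x,y)\le f(x,y)$, this is (1) with $L=11N$.

**Step 2: approximation.** Take increasing compact convex sets $\mathcal D_j\subset\mathcal D$ whose interiors exhaust $\mathcal D$. Take even mollifiers $\eta_j$ with radii tending to zero and smaller than $\operatorname{dist}(\mathcal D_j,\partial\mathcal D)$. Put $F_j=F*\eta_j$, and let $P_j$ be the convolution of $\eta_j$ with the metric projection onto $\mathcal D_j$. The map $P_j$ is smooth and nonexpansive, with values in $\mathcal D_j$.

The field $V_j=(DP_j)^\top(F_j\circ P_j)$ is smooth on $\mathbb R^n$, and
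$$(DV_j)^a=(DP_j)^\top\big((DF_j)^a\circ P_j\big)DP_j.$$
Hence $\kappa(V_j)\le\kappa(F)$. On each compact subset of $\mathcal D$ we have $V_j=F_j$ for large $j$.

Let $f_j$ be the bifunction of Step 1 for $V_j$. By (8), $|f_j(y,z)|=O(|y-z|)$ on compact convex subsets of $\mathcal D$, uniformly in $j$. By (1), the $f_j$ are then locally equi-Lipschitz in both variables. A subsequence converges locally uniformly to a bifunction $f$ satisfying (1) and (8).

The function $f(x,\cdot)$ is $F$-convex, hence convex. By (8) and (2), its subdifferential at $x$ is $\bar F(x)=F(x)$. ∎

The methods in [1, 20] also require monotonicity of the bifunction. This is obtained by a shift.

**Corollary 1.** *Let $F$, $N$ and $f$ be as in Theorem 1, and let $\gamma\ge4N$. Then $f(x,y)+\gamma\langle x,y-x\rangle$ is a monotone representation of $F+\gamma I$ and satisfies (1) with $L=11N+\gamma$. If $\gamma>4N$, it is strongly monotone with parameter $\gamma-4N$.*

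*Proof.* Since $c_F$ is antisymmetric, (8) gives $f(x,y)+f(y,x)\le4N|x-y|^2$. The added term contributes $-\gamma|x-y|^2$ to this sum and satisfies (1) with constant $\gamma$. ∎

Taking $g=f(x,\cdot)$ and applying Lemma 1 gives a stable form of Rockafellar's theorem.

**Corollary 2.** *Let $F$ be maximal monotone on $\mathcal D$ with nonempty values and bounded curl, and let $x\in\mathcal D$. There is a convex function $g$ on $\mathcal D$ such that, for every $y\in\mathcal D$, the Hausdorff distance between $\partial g(y)$ and $F(y)$ is at most $C\sqrt n\,\kappa(F)|y-x|$.*

## 4 Optimality of the Dimension Factor

We first build a field of bounded curl that is far from monotone at every point. The construction uses nested oscillations, in the spirit of the laminates of [8].

**Lemma 3.** *For every $m\ge1$ there is a smooth field $V=(V_0,\dots,V_m)$ on $\mathbb R^{m+1}$ with $|V|\le1$, $\kappa(V)\le C_0$, and*
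$$\min_{0\le i\le m}\partial_iV_i(w)\le-\tfrac12\sqrt m\quad\text{for all }w.$$

*Proof.* Let $J$ and $J'$ be the sets of real numbers at distance at most $\frac18$ and $\frac1{16}$, respectively, from $\mathbb Z$. Fix smooth $1$-periodic functions such that:

- $\psi''\le1$ everywhere and $\psi''=-2$ on $J$;
- $\phi'=-1$ outside $J'$;
- $0\le\chi\le1$, with $\chi=0$ on $J'$ and $\chi=1$ outside $J$.

Put $\eta=1/(2\sqrt m)$ and $a_j^\pm=2^j(\eta w_0\pm w_j)$ for $1\le j\le m$. Set $\chi_j=\chi(a_j^+)\chi(a_j^-)$ and $\Pi_j=\chi_1\cdots\chi_j$, with $\Pi_0=1$. Define
$$H=\sum_{j=1}^m2^{-j}\Pi_{j-1}\big[\phi(a_j^+)+\phi(a_j^-)\big],\qquad U=\sqrt m\sum_{j=1}^m4^{-j}\big[\psi(a_j^+)+\psi(a_j^-)\big],$$
and let $V=(H,0,\dots,0)+\nabla U$.

Fix $k\ge1$. The difference $\phi'(a_k^+)-\phi'(a_k^-)$ vanishes unless $\chi_k=0$. Since $1-\chi$ is nonnegative with bounded second derivative, $(\chi')^2\le C(1-\chi)$. Hence $|\partial_k\chi_k|\le C2^k\sqrt{1-\chi_k}$. Summing the geometric series over $j>k$, we obtain
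$$|\partial_kH|^2\le C\,\Pi_{k-1}^2(1-\chi_k)\le C(\Pi_{k-1}-\Pi_k).$$
The sum over $k$ telescopes. Therefore $\|(DV)^a\|=\frac12\big(\sum_{k\ge1}|\partial_kH|^2\big)^{1/2}\le C_0$.

If some $a_j^\pm$ lies in $J$, then $\partial_jV_j=\partial_{jj}U\le-\sqrt m$. Otherwise all $\chi_j$ equal $1$ near $w$, and
$$\partial_0V_0\le-2m\eta+2m\sqrt m\,\eta^2=-\tfrac12\sqrt m.$$
Finally, $V$ is bounded. Replacing it by $\varepsilon V(\cdot/\varepsilon)$ with small $\varepsilon$ gives $|V|\le1$ and keeps the other properties. ∎

One additional variable turns this field into a monotone operator for which Theorem 1 and both corollaries are sharp in order.

**Theorem 2.** *Let $n\ge3$ and $\sigma=\frac14\sqrt{n-2}-2$. There are an open convex set $\mathcal D\subset\mathbb R^n$ of diameter less than $5$ and a smooth monotone operator $F$ on $\mathcal D$ with $\kappa(F)\le C_0$ such that:*

*(a) every convex function $g$ on $\mathcal D$ satisfies $\|\nabla g-F\|_{L^\infty}\ge\sigma$, and $L(F)\ge\sigma/5$;*

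*(b) if $\gamma\ge0$ and $F+\gamma I$ is represented by a monotone bifunction satisfying (1) with any finite constant, then $\gamma\ge\sigma$.*

*Proof.* Let $m=n-2$ and take $V$ from Lemma 3. Put
$$\mathcal D=\{(w,t)\in\mathbb R^{m+1}\times\mathbb R:\ |w|<2,\ 0<t<1\}.$$
For a unit vector $v\in\mathbb R^{m+1}$, let $\pi_v$ be the projection onto $v^\perp$ and define
$$\Phi_v(w)=c_V(\pi_vw,w)+\tfrac12\langle w,v\rangle^2+R_v|\pi_vw|^2.$$
Then $\partial_{vv}\Phi_v=\langle DV\,v,v\rangle+1$. We choose $R_v$ so large that $D^2\Phi_v-(DV)^s\ge\frac12I$ for $|w|\le2$.

Let $\mathcal E$ be a countable dense set of unit vectors containing the coordinate vectors. Let $(v_k)$ be a sequence in $\mathcal E$ in which every element occurs infinitely often. Take $t_k\downarrow0$ and a smooth, locally finite partition of unity $(\zeta_k)$ on $(0,1)$ with $\zeta_k(t_k)=1$. Define
$$\Phi(w,t)=\sum_k\zeta_k(t)\Phi_{v_k}(w)+R(t),\qquad F=\nabla\Phi-(V(w),0).$$
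The $w$-block of $(DF)^s$ is at least $\frac12I$. Apart from $R''$, the other entries are bounded uniformly in $w$ and locally in $t$. So a smooth $R$ with sufficiently large $R''(t)$ makes $F$ monotone. Clearly $\kappa(F)\le C_0$.

We use two observations. First, suppose that $u$ is Lipschitz on $\overline{\mathcal D}$ and $u+\Phi$ is convex on $\mathcal D$. Restricting to $t=t_k$ and passing to the limit, we see that $u_0=u(\cdot,0)$ satisfies
$$u_0+\Phi_v\ \text{ is convex for every }v\in\mathcal E.\tag{9}$$
Second, every continuous $u_0$ satisfying (9) obeys
$$\max_{|w|=1}u_0(w)-u_0(0)\ge\tfrac14\sqrt m-\tfrac12.\tag{10}$$
Indeed, let $\lambda$ exceed the left side. Then $u_0-\lambda|w|^2$ attains its maximum over the unit ball at an interior point $\bar w$. Second differences at $\bar w$ and (9) give $2\lambda+\partial_iV_i(\bar w)+1\ge0$ for every $i$. By Lemma 3, $\lambda\ge\frac14\sqrt m-\frac12$.

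(a) If $\ell=\|\nabla g-F\|_{L^\infty}$ is finite, then $g-\Phi$ is $(\ell+1)$-Lipschitz. By (10), $\ell\ge\sigma$. Lemma 1, applied with $g=f(x,\cdot)$, now gives $L(F)\ge\sigma/5$.

(b) Subtract $\gamma\langle x,y-x\rangle$ from the given bifunction. This yields a representation $f$ of $F$ that satisfies (1) with some constant $L$, and $f(x,y)+f(y,x)\le\gamma|x-y|^2$. The bifunction $h(x,y)=f(x,y)-\Phi(y)+\Phi(x)$ satisfies the same two inequalities. For $x=(w,t)$ and $y=(w',t')$, (4) gives
$$|h(x,y)+c_V(w,w')|\le\tfrac L2|x-y|^2.\tag{11}$$
By (11) and (1), $h$ is Lipschitz on $\mathcal D\times\mathcal D$. Extend it to the closure and put $h_0(w,w')=h((w,0),(w',0))$.

For each $x\in\mathcal D$, the function $h(x,(\cdot,0))$ satisfies (9). Passing to the limit, so does $h_0(w,\cdot)$. By (10), there is a unit vector $w^*$ with $h_0(0,w^*)\ge\frac14\sqrt m-\frac12$.

For $v\in\mathcal E$, consider on $(-2,2)$ the function
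$$s\mapsto h_0(v,sv)+c_V(v,sv)+\tfrac12(s-1)^2.$$
It differs from $h_0(v,sv)+\Phi_v(sv)$ by an affine function, so it is convex. By (11) it is $O((s-1)^2)$, so it is nonnegative. Taking $s=0$ gives $h_0(v,0)\ge-\frac32$. By density, this holds for all unit vectors. Therefore
$$\gamma\ge h_0(0,w^*)+h_0(w^*,0)\ge\sigma.\qquad∎$$

## 5 Application to Generalized Nash Equilibrium Problems

Consider a game with a closed convex strategy set $\mathcal C$ and a constraint map $\mathcal K=\prod_iK_i$ whose values are nonempty closed convex subsets of $\mathcal D$. Let the payoffs $\theta_i$ be $C^2$ on $\mathcal D$, and suppose that $G=(-\nabla_{y_i}\theta_i)_i$ is monotone. A projected solution of the game is a point $\bar x=P_{\mathcal C}(\bar y)$, where $\bar y$ is a Nash equilibrium on $\mathcal K(\bar x)$ [2].

The $(i,j)$ block of $(DG)^a$ is $\frac12\nabla^2_{y_iy_j}(\theta_j-\theta_i)$. Thus $\kappa(G)$ is unaffected by terms common to all payoffs and by terms that depend only on a player's own strategy.

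**Corollary 3.** *Suppose $0<\kappa(G)<\infty$ and put $N=C_1\sqrt n\,\kappa(G)$. There is a bifunction $f$ such that:*

*(i) the projected solutions of QEP$(f,\mathcal K)$ are those of the game;*

*(ii) for every $\gamma\ge8N$ and every $\bar y$, the regularization $f(x,y)+\gamma\langle x-\bar y,y-x\rangle$ is $\mu$-strongly monotone and satisfies (1), with $L/\mu<5$.*

*Proof.* The operator $G$ is continuous and monotone, hence maximal. Take $f$ from Theorem 1. On each $\mathcal K(x)$, both the equilibrium problem and the Nash problem are equivalent to the variational inequality for $G$. This proves (i). The term $-\gamma\langle\bar y,y-x\rangle$ changes neither constant in Corollary 1, so $L/\mu=(11N+\gamma)/(\gamma-4N)\le19/4$. ∎

With these parameters, every subproblem of the proximal point method in [1] has a representation meeting the hypotheses of the method of [20], with an absolute condition number. No Lipschitz continuity of $G$ is needed. This is an existence statement, since $f$ is obtained from envelopes and not from a formula.

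Corollary 2 also bears on near-potential games, studied for finite strategy sets in [7]. On a ball of radius $r$ in $\mathcal D$, inequality (3) puts $G$ within $\kappa(G)r$ of a gradient. If the potential must be convex, the distance is at most $C\sqrt n\,\kappa(G)r$.

## 6 Conclusion

The monotone operators represented by Lipschitz-type bifunctions are exactly the maximal ones of bounded curl. The best Lipschitz-type constant equals the size of the curl up to a factor of order $\sqrt n$. In the worst case, the same order governs the shift needed for a monotone representation and the distance to convex subdifferentials, so none of these bounds can be made independent of the dimension. We have not optimized the absolute constants, and we leave open whether a nearly optimal representation can be evaluated efficiently.
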